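\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}

\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\B{\mathbb{B}}
\def\F{\mathbb{F}}
\def\RM{\mathrm{RM}}
\def\dmin{d_{\mathrm{min}}}

\title{RPA Decoding with Logarithmically Many Subspaces for Structured Error Patterns in RM Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider patterns of fewer than $\dmin/2$ errors in the Reed-Muller code $\RM(m,r)$ in which at most $\beta\le 2^\ell-1$ error positions share their last $m-r-\ell$ coordinates, where $\beta<\dmin/2$. Rathore and Kashyap corrected these patterns by one iteration of Recursive Projection-Aggregation (RPA) decoding with $2\beta+1$ subspaces per level. We show that the RPA decoder with its usual first-order base case corrects them with $O(\log\beta)$ subspaces and $O(\log\beta)$ iterations. This number of subspaces is optimal up to a constant factor. In particular, $O(\log t)$ subspaces correct any $t<\dmin/2$ errors. If $\sigma=\lceil\log_2(\beta+1)\rceil$ satisfies $2\sigma\le\ell+1$, then $2\sigma$ subspaces suffice and $2\sigma-1$ are necessary. With a modified aggregation step, $\sigma+1$ subspaces and one iteration suffice for all $\beta\le2^\ell-1$, and the complexity at blocklength $n$ falls from $O((2\beta+1)^rn)$ to $O(\beta n)$. Finally, few subspaces can correct more than $\dmin/2$ structured errors: for $m-r\ge4$, four subspaces and two iterations correct a class of patterns whose weights reach $(r+5)\dmin/16$.
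\end{abstract}

\section{Introduction}
Reed-Muller (RM) codes date back to the work of Muller \cite{muller} and Reed \cite{reed} in 1954. They are now known to achieve the capacity of the binary erasure channel \cite{kudekar} and of all binary-input memoryless symmetric channels \cite{reeves,abbesandon}, which has made their efficient decoding an active subject again.

Reed's majority-logic algorithm \cite{reed} and the recursive algorithms analyzed by Dumer \cite{dumer} decode up to half the minimum distance $\dmin$. First-order codes admit maximum-likelihood (ML) decoding by the Fast Hadamard Transform (FHT) \cite{beery}. A survey of these and other decoders is given in \cite{survey}. Our subject is the Recursive Projection-Aggregation (RPA) decoder of Ye and Abbe \cite{yeabbe}. It decodes many projections of the received vector, flips the bits on which most of them report an error, and then iterates. Its cost is governed by the number of subspaces used for projection, and several ways of pruning the subspaces have been proposed \cite{sparse,li}. The bounds on its error probability in \cite{rameshwar,fathollahi} use all subspaces and analyze a single iteration.

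The worst-case guarantees for pruned RPA decoding that we know of use a number of subspaces linear in the relevant error count. Zhang, Chen and Huang \cite{zhang} showed that $2t+1$ one-dimensional subspaces per level correct any $t<\dmin/2$ errors. The work closest to ours is that of Rathore and Kashyap \cite{rk}. They assume in addition that at most $\beta$ error positions of $\RM(m,r)$ share their last $m-r-\ell$ coordinates, as happens for $\beta$ bursts of length at most $2^{m-r-\ell}$. Their main theorem states that one iteration with $2\beta+1$ subspaces then suffices if $\beta\le2^\ell-1$. A second theorem allows $\beta\le2^{\ell+1}-1$ when the recursion ends with the FHT decoder. They ask whether structure can also be exploited when $t\ge\dmin/2$.

In this paper, we reduce the number of subspaces from linear to logarithmic in $\beta$. Let $1\le\beta<\dmin/2$ and $\sigma=\lceil\log_2(\beta+1)\rceil$. Our results are as follows.
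\begin{itemize}
\item For every $\beta\le2^\ell$, the RPA decoder with the FHT base case corrects the patterns of \cite{rk} with $O(\log\beta)$ subspaces and $\sigma$ iterations. With a fixed number $N$ of iterations, $O(\beta^{1/N})$ subspaces suffice (Theorem~\ref{thm:main}).
\item If $2s\le\ell+1$, then $2s$ subspaces and $N$ iterations handle $\beta\le\binom s1+\dots+\binom sN$ (Theorem~\ref{thm:exact}). This bound is exact if all recursive calls are required to be correct, as they are in \cite{rk}. Without that requirement, $2\sigma-1$ subspaces are still necessary, whatever the number of iterations (Theorem~\ref{thm:converse}).
\item If $2s\le\ell$, then $2s$ subspaces and $s$ iterations correct a class of structured patterns whose weights reach $2^{-\ell}\dmin\sum_{i<s}\binom{r+\ell}{i}$ (Theorem~\ref{thm:beyond}). This answers the question of \cite{rk}.
\item If the aggregation step may be changed, then $\sigma+1$ subspaces and one iteration suffice in the whole range of both theorems of \cite{rk}. No decoder that computes its correction from the projections can use fewer (Theorem~\ref{thm:block}).
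\end{itemize}

\section{Notation and Preliminaries}

\subsection{Notations}
Addition in $\F_2^m$ is written $\oplus$, and $u_i$ is the $i$-th unit vector. For sets $X,S$ and a vector $z$, we put $z\oplus S=\{z\oplus b:b\in S\}$ and $X\oplus S=\bigcup_{z\in X}(z\oplus S)$. The symbol $\log$ denotes the base-$2$ logarithm, and $\binom{s}{\le N}=\sum_{i=0}^N\binom si$.

\subsection{Reed-Muller Codes}
The code $\RM(m,r)$ consists of the vectors $(f(z):z\in\F_2^m)$, listed in lexicographic order, where $f\in\F_2[x_1,\ldots,x_m]$ has degree at most $r$. Its length is $n=2^m$ and its minimum distance is $\dmin=2^{m-r}$. For $0\le j\le r$, we write $C_j=\RM(m-r+j,j)$. All the codes $C_j$ have minimum distance $\dmin$. If $c$ is sent and $y$ is received, the \emph{error pattern} is $E=\{z:y(z)\ne c(z)\}$.

\subsection{Projection and Quotient Code}
Let $\B=\{0,b\}$ with $b\neq0$, and let $i$ be the last coordinate with $b_i=1$. The index $[z\oplus\B]$ of the coset of $z$ is obtained by deleting the $i$-th coordinate of $z\oplus z_ib$. This is the indexing used in \cite{rk}. It preserves all coordinates after the $i$-th, and for $b=u_i$ it just deletes the $i$-th coordinate of $z$. The projection of $y$ is given by
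$$y_{/\B}([z\oplus\B])=y(z)\oplus y(z\oplus b).$$
If $c\in C_j$ with $j\ge1$, then $c_{/\B}\in C_{j-1}$ \cite{yeabbe}. The error pattern $E_{/\B}$ of $y_{/\B}$ relative to $c_{/\B}$ satisfies
\begin{equation}\label{eq:proj}
E_{/\B}\subseteq\{[z\oplus\B]:z\in E\}.
\end{equation}

\subsection{Recursive Projection Aggregation (RPA) decoder}
The recursion ends at a base order $r_0\in\{0,1\}$, and we assume $r_0<r<m$. The code $C_{r_0}$ is decoded by ML decoding, that is, by a majority vote if $r_0=0$ and by the FHT decoder if $r_0=1$. At an order $j>r_0$, the decoder has a fixed list of $h$ distinct one-dimensional subspaces. One iteration on the input $y$ proceeds as follows.
\begin{enumerate}
\item \textbf{Projection:} Compute $y_{/\B}$ for each $\B$ in the list.
\item \textbf{Decoding of quotient codes:} Call the decoder for $C_{j-1}$ on each $y_{/\B}$, and let $\hat y_{/\B}$ be its output.
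\item \textbf{Aggregation:} Flip $y(z)$ if more than $h/2$ of the subspaces satisfy $\hat y_{/\B}([z\oplus\B])\ne y_{/\B}([z\oplus\B])$.
\end{enumerate}
The resulting vector is the input to the next iteration. Each call stops after $N$ iterations, or earlier if an iteration flips nothing. Step 3 is the rule of \cite{yeabbe}. For odd $h$ it is the majority vote of \cite{rk}, where $N=1$, and for even $h$ a tie leaves the bit unchanged. A call makes at most $Nh$ recursive calls, so the complexity is $O((Nh)^rn)$ for $r_0=0$ and $O((Nh)^{r-1}n\log n)$ for $r_0=1$.

We say that the decoder \emph{fully corrects} $E$ if, for every transmitted codeword $c$, it outputs $c$ and every recursive call outputs the corresponding projection of $c$. The proofs in \cite{rk} establish this property.

\section{Subspace Selection}
Fix $\ell\in\{1,\ldots,m-r\}$. We write a position of $C_j$ as $(a,\gamma)$, with $a\in\F_2^{\ell+j}$ and $\gamma\in\F_2^{m-r-\ell}$. The \emph{slices} of an error pattern $E$ are the sets
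$$E_\gamma=\{a\in\F_2^{\ell+j}:(a,\gamma)\in E\}.$$
We call $E$ \emph{$\beta$-sparse} if $|E|<\dmin/2$ and $|E_\gamma|\le\beta$ for all $\gamma$. These are the patterns studied in \cite{rk}. They include every pattern of fewer than $\dmin/2$ errors that lies in $\beta$ bursts of length at most $2^{m-r-\ell}$, because the positions within one such burst have distinct suffixes $\gamma$. Since $|E|<\dmin/2$, we assume throughout that $\beta$ is an integer with $1\le\beta<\dmin/2$. We put $\sigma=\lceil\log(\beta+1)\rceil$, so that $2^{\sigma-1}\le\beta<2^\sigma$.

\subsection{The Effect of One Iteration}
The \emph{direction set} $S$ of a list of $h$ subspaces consists of their nonzero vectors, together with $0$ if $h$ is even. Thus $|S|=2s+1$, where $s=\lfloor h/2\rfloor$. Define
$$\Phi_S(X)=\{z:|(z\oplus S)\cap X|\ge s+1\}.$$
The map $\Phi_S$ preserves inclusions and commutes with translations. We write $\Phi_S^N$ for its $N$-th iterate.

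\begin{lemma}\label{lem:step}
If all recursive calls made in an iteration return the corresponding projections of $c$, then the iteration changes the error pattern from $E$ to $\Phi_S(E)$.
\end{lemma}

\begin{proof}
Let $e=y\oplus c$. The subspace $\{0,b\}$ votes to flip $y(z)$ exactly when $e(z\oplus b)\ne e(z)$, and this inequality never holds for $b=0$. Hence, for either parity of $h$, the bit is flipped exactly when $e(z\oplus b)\neq e(z)$ for at least $s+1$ vectors $b\in S$. The new error bit at $z$ is therefore the majority of the $2s+1$ bits $e(z\oplus b)$, $b\in S$.
\end{proof}

It is not enough that $\Phi_S^N(E)$ be empty. An iteration can create errors, and the recursive calls of the next iteration must cope with them. The next lemma lists what has to be checked. Whenever $S\subseteq\F_2^k$ with $k\le\ell+r_0+1$, we use $S$ at every order $j>r_0$ by appending zeros to its vectors. The last $m-r-\ell$ coordinates of all directions are then zero.

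\begin{lemma}\label{lem:induction}
For $r_0\le j\le r$, let $\mathcal E_j$ be a family of error patterns for $C_j$. Suppose that the base decoder corrects every pattern in $\mathcal E_{r_0}$, and that for all $j>r_0$ and $E\in\mathcal E_j$,
\begin{enumerate}
\item[(i)] $E_{/\{0,b\}}\in\mathcal E_{j-1}$ for every nonzero $b\in S$;
\item[(ii)] $\Phi_S(E)\in\mathcal E_j$ and $\Phi_S^N(E)=\emptyset$.
\end{enumerate}
Then the RPA decoder with direction set $S$ and $N$ iterations fully corrects every pattern in $\mathcal E_r$.
\end{lemma}

\begin{proof}
We use induction on $j$. Suppose that an iteration at order $j>r_0$ starts from $E\in\mathcal E_j$. By (i) and the induction hypothesis, its recursive calls fully correct their inputs. By Lemma~\ref{lem:step} and (ii), it ends with the pattern $\Phi_S(E)\in\mathcal E_j$, so the argument can be repeated. An early stop occurs only at a fixed point of $\Phi_S$. Hence a call that starts from $E$ ends with the pattern $\Phi_S^N(E)=\emptyset$.
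\end{proof}

We call a set $S\subseteq\F_2^k$ of odd size \emph{$(\beta,N)$-clearing} if every $X\subseteq\F_2^k$ with $|X|\le\beta$ satisfies
$$|\Phi_S(X)|\le|X|\qquad\text{and}\qquad\Phi_S^N(X)=\emptyset.$$

\begin{lemma}\label{lem:clearing}
Suppose that $\F_2^k$ contains a $(\beta,N)$-clearing set of size $2s+1$, where $1\le k\le\ell+r_0+1$. Then, for each $h\in\{2s,2s+1\}$, there is a choice of $h$ subspaces per level with which the RPA decoder fully corrects every $\beta$-sparse pattern in $N$ iterations.
\end{lemma}

\begin{proof}
Since $\Phi_{a\oplus S}(X)=a\oplus\Phi_S(X)$, every translate of a clearing set is clearing. A set of odd size is a nonempty proper subset of $\F_2^k$, so it has a translate containing $0$ and a translate avoiding $0$. These give $h=2s$ and $h=2s+1$, respectively. Let $S$ be either translate.

We apply Lemma~\ref{lem:induction}, with $\mathcal E_j$ the family of $\beta$-sparse patterns for $C_j$. The base decoder corrects fewer than $\dmin/2$ errors. Condition (i) follows from \eqref{eq:proj}, because the coset index preserves $\gamma$. For (ii), partition the positions into the \emph{blocks} $\F_2^k\times\{w\}$. The suffix $\gamma$ is constant on a block, so each block holds at most $\beta$ errors. The map $\Phi_S$ acts on each block separately. It does not increase the number of errors in any block, and $\Phi_S^N$ removes all of them.
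\end{proof}

\subsection{Logarithmically Many Subspaces}
A set $V\subseteq\F_2^k$ has \emph{bias at most $\lambda$} if $|\sum_{b\in V}(-1)^{a\cdot b}|\le\lambda|V|$ for every $a\ne0$ \cite{naor}. We obtain clearing sets from sets of small bias. The use of expansion to shrink an error set is familiar from expander codes \cite{sipser} and from majority dynamics \cite{mossel}. The next two lemmas are standard, and we include their short proofs.

\begin{lemma}\label{lem:bias}
Let $V\subseteq\F_2^k$ be nonempty with bias at most $\lambda$, let $X\subseteq\F_2^k$, and let $\theta>\delta:=2^{-k}|X|$. Then
$$\#\{z:|(z\oplus V)\cap X|\ge\theta|V|\}\le\frac{\lambda^2(1-\delta)}{(\theta-\delta)^2}\,|X|.$$
\end{lemma}

\begin{proof}
The function $g(z)=|(z\oplus V)\cap X|/|V|$ has mean $\delta$. Its Fourier coefficient at $a$ is that of the indicator of $X$, multiplied by $|V|^{-1}\sum_{b\in V}(-1)^{a\cdot b}$. By Parseval's identity, $g$ has variance at most $\lambda^2\delta(1-\delta)$. Chebyshev's inequality gives the claim.
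\end{proof}

For $x\in\F_{2^\mu}$, let $v(x)=(x,x^3,\ldots,x^{2N-1})$. We regard $v(x)$ as a vector in $\F_2^{N\mu}$ by expanding each entry in a fixed basis. The nonzero vectors $v(x)$ are the columns of a parity-check matrix of a BCH code.

\begin{lemma}\label{lem:bch}
The set $V=\{v(x):x\in\F_{2^\mu}\}$ has bias at most $(2N-2)2^{-\mu/2}$. No nonempty subset of $V$ of even size at most $2N$ sums to zero.
\end{lemma}

\begin{proof}
A nonzero linear form in $v(x)$ equals $\mathrm{Tr}f(x)$ for a polynomial $f$ of odd degree at most $2N-1$. For $f$ of odd degree, Weil's bound \cite[Thm.~5.38]{lidl} states that $|\sum_x(-1)^{\mathrm{Tr}f(x)}|\le(\deg f-1)2^{\mu/2}$. This proves the first claim.

A subset violating the second claim would give a set $T$ of nonzero field elements, with $1\le|T|\le2N$, such that $\sum_{x\in T}x^i=0$ for all odd $i<2N$. By squaring, this holds for all $1\le i\le2N$, which contradicts the nonsingularity of Vandermonde matrices.
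\end{proof}

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1/2$, $\beta\le(1-\epsilon)2^{\ell+r_0}$ and $N\ge1$. There is a choice of
$$h\le\epsilon^{-2}\beta^{1/N}\min\{6\log(16\beta),\,32N^2\}$$
one-dimensional subspaces per level, with $h$ odd, such that the RPA decoder for $\RM(m,r)$ with base order $r_0$ and $N$ iterations fully corrects every $\beta$-sparse error pattern.
\end{theorem}

\begin{proof}
Put $M=\epsilon^{-2}\beta^{1/N}\ge4$ and
$$k=\min\{\lceil\log\beta\rceil+2,\ \ell+r_0+1\}\ge2.$$
Then $2^k<8\beta$ and $2^{-k}\beta\le(1-\epsilon)/2$. By Lemma~\ref{lem:clearing}, it suffices to find in $\F_2^k$ a $(\beta,N)$-clearing set of size at most $6M\log(16\beta)$, and one of size at most $32N^2M$.

We first note two kinds of clearing sets. The set $S_0=\F_2^k\setminus\{0\}$ is clearing, because its majority threshold $2^{k-1}$ exceeds $\beta$. Next, let $S$ have odd size and bias at most $\lambda:=1/(2\sqrt M)$. If $1\le|X|\le\beta$, then Lemma~\ref{lem:bias} with $\theta=1/2$ gives
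$$|\Phi_S(X)|<\frac{4\lambda^2}{\epsilon^2}\,|X|=\beta^{-1/N}|X|.$$
Hence $|\Phi_S(X)|\le|X|$ and $|\Phi_S^N(X)|<1$, so $S$ is clearing.

For the first bound we use a random set, as in \cite{alon}. Let $p$ be the least odd integer with $p\ge8M(k+1)\ln2$. Since $M(k+1)\ge12$, we have $p\le6M(k+1)\le6M\log(16\beta)$. If $p\ge2^k$, we use $S_0$. Otherwise, let $S$ be a uniformly random $p$-element subset of $\F_2^k$. Hoeffding's inequality holds for sampling without replacement \cite[Sec.~6]{hoeffding}, so for each $a\neq0$,
$$\Pr\Big[\Big|\sum_{b\in S}(-1)^{a\cdot b}\Big|>\lambda p\Big]\le2e^{-p\lambda^2/2}\le2^{-k}.$$
There are $2^k-1$ choices of $a$, so some $S$ has bias at most $\lambda$.

For the second bound, let $\mu$ be the least integer with $2^\mu\ge16N^2M$, so that $2^\mu<32N^2M$. If $\mu\ge k$, we use $S_0$. Otherwise $\mu<k\le N\mu$, since $2^{N\mu}\ge16\beta>2^k$. Let $S$ consist of the vectors $v(x)$ with $x\ne0$, truncated to their first $k$ coordinates. The first $\mu$ coordinates determine $x$, so $|S|=2^\mu-1$. Put $Q=2^{\mu/2}\ge2N$. By Lemma~\ref{lem:bch}, the bias of $S$ is at most
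$$\frac{(2N-2)Q+1}{Q^2-1}\le\frac{2N}{Q}\le\lambda.$$
Thus $S$ is clearing, and the proof is complete.
\end{proof}

Take $\epsilon=1/2$ and $N=\sigma$, so that $\beta^{1/N}\le2$. This gives the first statement below. The second is the case $\ell=m-r$, $\beta=t$.

\begin{corollary}\label{cor:log}
With the FHT base case and $\beta\le2^\ell$, the RPA decoder fully corrects every $\beta$-sparse pattern using at most $48\log(16\beta)$ subspaces per level and $\sigma$ iterations. With either base case and $1\le t<\dmin/2$, it fully corrects every pattern of at most $t$ errors using at most $48\log(16t)$ subspaces per level and $\lceil\log(t+1)\rceil$ iterations.
\end{corollary}

Corollary~\ref{cor:log} covers all error patterns of the main theorem of \cite{rk}. Counting all iterations, a call makes $O(\log^2\beta)$ recursive calls, compared with $2\beta+1$ in \cite{rk}. The bound $48\log(16\beta)$ falls below $2\beta+1$ only when $\beta$ is about $300$. We next obtain sharp bounds, which are useful for small $\beta$ as well, under stronger conditions on $\ell$.

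\subsection{The Trade-off Between Subspaces and Iterations}
The following lemma says that a pattern that survives $N$ iterations must be large. Extremal problems of this kind were studied for bootstrap percolation in \cite{bollobas}. Our induction is modeled on the proof of the Sauer-Shelah lemma.

\begin{lemma}\label{lem:survive}
Let $|S|=2s+1$, and suppose that no nonempty subset of $S$ of even size at most $2N$ sums to zero. If $\Phi_S^N(X)\ne\emptyset$, then $|X|\ge\binom s{\le N}$.
\end{lemma}

\begin{proof}
Call a sequence $A_0,\ldots,A_N$ of subsets of a binary cube an $(s,N)$-chain if $A_0\ne\emptyset$ and, for $i<N$, every point of $A_i$ has at least $s+1$ Hamming neighbors in $A_{i+1}$. We claim that every $(s,N)$-chain has $|A_N|\ge\binom s{\le N}$.

If $s=0$ or $N=0$, the claim only says that $A_N\ne\emptyset$, which is clear. Otherwise, choose $a\in A_0$ and a neighbor $a'\in A_1$. Split the cube along the coordinate in which they differ, into halves $H\ni a$ and $H'\ni a'$. Each point has just one neighbor in the opposite half. Hence $(A_i\cap H)_{i=0}^N$ is an $(s-1,N)$-chain and $(A_i\cap H')_{i=1}^N$ is an $(s-1,N-1)$-chain. By induction on $s$,
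$$|A_N|\ge\binom{s-1}{\le N}+\binom{s-1}{\le N-1}=\binom s{\le N}.$$

Now write $S=\{b^1,\ldots,b^{2s+1}\}$ and take $z\in\Phi_S^N(X)$. For $a\in\F_2^{2s+1}$, put $\psi(a)=z\oplus\bigoplus_pa_pb^p$. Let $A_i$ be the set of all $a$ such that $\psi(a)\in\Phi_S^{N-i}(X)$ and the weight of $a$ is at most $i$ and congruent to $i$ modulo $2$. Then $A_0=\{0\}$, and the definition of $\Phi_S$ shows that $A_0,\ldots,A_N$ is an $(s,N)$-chain. Two distinct points of $A_N$ differ in an even number of coordinates, and in at most $2N$ of them. By the hypothesis on $S$, the map $\psi$ sends $A_N$ injectively into $X$.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $s,N\ge1$ and $\beta\le\binom s1+\dots+\binom sN$. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $2s\le\ell+r_0+1$;
\item[(b)] $s\ge128(N-1)^2$ and $N\lceil\log(2s+2)\rceil\le\ell+r_0+1$.
\end{enumerate}
Then, for each $h\in\{2s,2s+1\}$, there is an explicit choice of $h$ subspaces per level with which the RPA decoder fully corrects every $\beta$-sparse error pattern in $N$ iterations.
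\end{theorem}

\begin{proof}
In case (a), let $k=2s$ and $S=\{0,u_1,\ldots,u_{2s}\}$. In case (b), let $\mu=\lceil\log(2s+2)\rceil$ and $k=N\mu$, and let $S$ be any $(2s+1)$-element subset of the set $V$ of Lemma~\ref{lem:bch}. By Lemma~\ref{lem:clearing}, it suffices to show that $S$ is $(\beta,N)$-clearing.

Let $X\subseteq\F_2^k$ with $1\le|X|\le\beta$. In both cases $S$ satisfies the hypothesis of Lemma~\ref{lem:survive}. Since $\beta<\binom s{\le N}$, we get $\Phi_S^N(X)=\emptyset$. It remains to prove that $|\Phi_S(X)|\le|X|$.

Suppose that this fails in case (a), and choose $Y\subseteq\Phi_S(X)$ with $|Y|=|X|$. The vectors $(b,1)$, $b\in S$, form a basis of $\F_2^{2s+1}$. Joining two points whenever they differ by one of these vectors therefore gives a hypercube graph. In this graph, the set $Z=(X\times\{0\})\cup(Y\times\{1\})$ spans at least $(s+1)|X|$ edges. The edge-isoperimetric inequality \cite{hart} states that a set $Z$ of vertices of a hypercube spans at most $\frac12|Z|\log|Z|$ edges. Thus $s+1\le\log(2|X|)$, which contradicts $|X|\le\beta<2^s$.

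In case (b), we may assume $N\ge2$, because $\Phi_S(X)=\emptyset$ when $N=1$. Comparing terms with the binomial expansion of $(s+1)^N$ gives $\beta\le(s+1)^N/2$. Since $2^k\ge(2s+2)^N$, we have $2^{-k}|X|\le1/8$. Every $z\in\Phi_S(X)$ satisfies $|(z\oplus V)\cap X|\ge s+1>|V|/4$. Lemmas~\ref{lem:bias} and~\ref{lem:bch}, with $\theta=1/4$, now give
$$|\Phi_S(X)|\le256(N-1)^2\,2^{-\mu}|X|\le|X|,$$
where the last step uses $2^\mu>2s\ge256(N-1)^2$.
\end{proof}

For $N=1$ and $s=\beta$, condition (b) reads $\beta\le2^{\ell+r_0}-1$. The two theorems of \cite{rk} are thus the case $N=1$ of Theorem~\ref{thm:exact}. For any fixed $N$ and the least admissible $s$, condition (b) holds whenever $\beta$ and $2^\ell/\beta$ exceed a constant depending only on $N$. We now show that no choice of subspaces does better.

\begin{theorem}\label{thm:converse}
Suppose that the RPA decoder uses $N$ iterations and any $h\ge1$ one-dimensional subspaces at the top level. Let $s=\lfloor h/2\rfloor$, and recall that $\beta<\dmin/2$.
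\begin{enumerate}
\item[(i)] If the decoder fully corrects every $\beta$-sparse pattern, then $\beta\le\binom s1+\dots+\binom sN$.
\item[(ii)] If its final output is correct for every $\beta$-sparse pattern, then $h\ge2\sigma-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Every pattern of at most $\beta$ errors is $\beta$-sparse, so it suffices to exhibit small patterns on which the decoder fails.

(i) Choose $S'=\{b^0,\ldots,b^s\}$ inside the direction set $S$. Put $X_0=\{0\}$ and $X_i=X_{i-1}\oplus S'$. Then $X_{i-1}\subseteq\Phi_S(X_i)$, and hence $0\in\Phi_S^N(X_N)$. By Lemma~\ref{lem:step}, the pattern $X_N$ is not fully corrected. Each element of $X_N$ is the sum of $N$ copies of $b^0$ and at most $N$ distinct vectors from $b^1\oplus b^0,\ldots,b^s\oplus b^0$. Therefore $\beta<|X_N|\le\binom s{\le N}$.

(ii) Let $c=0$, and let $E$ be the span of $\lceil h/2\rceil$ of the subspaces. The projection of $y$ along each of these is the zero vector, which the recursive call returns unchanged. At any position, at most $h/2$ subspaces then vote for a flip, so the decoder outputs $y\ne c$. Hence $\beta<|E|\le2^{\lceil h/2\rceil}$, which gives $\lceil h/2\rceil\ge\sigma$.
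\end{proof}

Part (ii) shows that the number of subspaces in Corollary~\ref{cor:log} has the optimal order. Part (i) gives $\beta<(s+1)^N$, so for fixed $N$ and $\epsilon$ the order $\beta^{1/N}$ in Theorem~\ref{thm:main} is optimal for full correction. Part (i) also gives $\beta<2^s$. Together with the case $s=N=\sigma$ of Theorem~\ref{thm:exact}, this yields the following.

\begin{corollary}\label{cor:exact}
Let $2\sigma\le\ell+r_0+1$. The least number of subspaces per level with which the RPA decoder fully corrects all $\beta$-sparse patterns is exactly $2\sigma$, and $\sigma$ iterations suffice. Requiring only a correct final output saves at most one subspace.
\end{corollary}

For example, take $\RM(6,2)$ with $\ell=3$ and $\beta=3$, and use the four directions $u_1,\ldots,u_4$. Let the errors form the three bursts $00000{*}$, $01000{*}$ and $10000{*}$, where ${*}\in\{0,1\}$. Two blocks contain errors, and in each the pattern is $\{0000,0100,1000\}$. Only $0000$ lies within distance one of all three points. The first iteration therefore leaves just the burst $00000{*}$, and the second removes it. Table~\ref{tab:counts} gives further values.

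\begin{table}[t]
\centering
\caption{Subspaces per level for $\beta$-sparse patterns. An entry from Theorem~\ref{thm:exact} is valid whenever it is at most $\ell+r_0+1$. The first and last rows require $\beta<2^{\ell+r_0}$.}
\label{tab:counts}
\begin{tabular}{l|cccccc}
$\beta$ & 1 & 3 & 7 & 15 & 63 & 255\\ \hline
\cite{rk}, $N=1$ & 3 & 7 & 15 & 31 & 127 & 511\\
Theorem~\ref{thm:exact}, $N=2$ & 2 & 4 & 8 & 10 & 22 & 46\\
Theorem~\ref{thm:exact}, $N=3$ & 2 & 4 & 6 & 10 & 14 & 24\\
Theorem~\ref{thm:exact}, $N=\sigma$ & 2 & 4 & 6 & 8 & 12 & 16\\
Theorem~\ref{thm:block}, $N=1$ & 2 & 3 & 4 & 5 & 7 & 9
\end{tabular}
\end{table}

\subsection{Error Patterns Beyond Half the Minimum Distance}
When the directions are unit vectors, the size of a slice can be replaced by a finer parameter. Call every nonempty set $X\subseteq\F_2^p$ \emph{$0$-splittable}. Call $X$ \emph{$(D+1)$-splittable} if, for some coordinate $i$, both halves $\{x\in X:x_i=0\}$ and $\{x\in X:x_i=1\}$ are $D$-splittable. By induction, a $(D+1)$-splittable set is also $D$-splittable. The \emph{Littlestone dimension} $L(X)$ \cite{littlestone} is the largest $D$ for which $X$ is $D$-splittable, and $L(\emptyset)=-1$. Clearly $L(X)\le\log|X|$ for nonempty $X$. Parts (i)--(iii) of the next lemma are well known in learning theory, and part (iv) connects them to the decoder.

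\begin{lemma}\label{lem:ldim}
Let $X,Y\subseteq\F_2^p$.
\begin{enumerate}
\item[(i)] Passing to a subset of $X$, or deleting one coordinate from all its points, does not increase $L(X)$.
\item[(ii)] If $L(X)\le D$, then $|X|\le\binom p{\le D}$.
\item[(iii)] If $X$ lies in a Hamming ball of radius $\rho$, then $L(X)\le\rho$.
\item[(iv)] If $L(Y)\ge D\ge0$, and every point of $Y$ has at least $D+2$ points of $X$ within Hamming distance one, then $L(X)\ge D+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The halves of a subset of $X$ are subsets of halves of $X$. The halves of the image of $X$ under a deletion are images of halves of $X$. By induction on $D$, if the subset or the image is $D$-splittable, then so is $X$.

(ii) The cases $p=0$ and $D=-1$ are clear. Otherwise, split $X$ along its first coordinate and delete that coordinate. Both halves have dimension at most $D$, and one has dimension at most $D-1$. By induction on $p$, we get $|X|\le\binom{p-1}{\le D}+\binom{p-1}{\le D-1}=\binom p{\le D}$.

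(iii) The case $\rho=0$ is clear. For any coordinate, the half that disagrees with the center lies in a ball of radius $\rho-1$. The claim follows by induction on $\rho$.

(iv) If $D=0$, then $X$ has two distinct points, so $L(X)\ge1$. If $D\ge1$, choose a coordinate for which both halves of $Y$ have dimension at least $D-1$. Every point in a half of $Y$ has at least $D+1$ points of the corresponding half of $X$ within distance one. By induction, both halves of $X$ have dimension at least $D$.
\end{proof}

\begin{theorem}\label{thm:beyond}
Let $1\le s\le\ell/2$ and $h\in\{2s,2s+1\}$. With either base case, the RPA decoder with $s$ iterations and the subspaces $\{0,u_1\},\ldots,\{0,u_h\}$ at each level fully corrects every error pattern $E$ such that $L(E_\gamma)<s$ for all $\gamma$. No further bound on $|E|$ is required.
\end{theorem}

\begin{proof}
Note that $h\le\ell+1$. We apply Lemma~\ref{lem:induction} with $N=s$, where $\mathcal E_j$ is the family of patterns for $C_j$ whose slices all have dimension less than $s$. Condition (i) of that lemma follows from \eqref{eq:proj} and Lemma~\ref{lem:ldim}(i).

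For condition (ii), note that $\Phi_S$ acts on each slice separately. Let $L(X)<s$, and suppose that $Y=\Phi_S(X)$ is nonempty. Every point of $Y$ has at least $s+1$ points of $X$ within distance one. Lemma~\ref{lem:ldim}(iv), with $D=\min\{L(Y),s-1\}$, gives $L(X)\ge D+1$. This rules out $D=s-1$, so $L(Y)\le L(X)-1$. Each application of $\Phi_S$ thus lowers the dimension of every nonempty slice, and all slices are empty after $s$ applications.

It remains to check the base decoder. Since $2s\le\ell$, Lemma~\ref{lem:ldim}(ii) shows that a subset of $\F_2^\ell$ of dimension less than $s$ has at most $\binom\ell{\le s-1}<2^{\ell-1}$ points. If $r_0=0$, then fewer than half of the positions in each slice are in error, and the majority vote is correct.

If $r_0=1$, the slices lie in $\F_2^{\ell+1}$. Any affine hyperplane of $\F_2^{\ell+1}$ is mapped bijectively onto $\F_2^\ell$ by deleting a coordinate that appears in its equation. By Lemma~\ref{lem:ldim}(i), a slice therefore contains fewer than half of the points of any affine hyperplane. For fixed $\gamma$, the support of a codeword of $C_1$ is a disjoint union of at most two such hyperplanes. Hence the errors cover less than half of the support of every nonzero codeword. The correct codeword is then the unique nearest one, and the FHT decoder returns it.
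\end{proof}

Taking $\ell=2s$ and using Lemma~\ref{lem:ldim}(iii), we obtain the following.

\begin{corollary}\label{cor:balls}
Let $\ell=2s\le m-r$. The RPA decoder with $2s$ subspaces per level and $s$ iterations corrects every pattern in which each slice lies in a Hamming ball of radius $s-1$. The centers may vary from slice to slice and are not known to the decoder. The largest weight of such a pattern is $4^{-s}\binom{r+2s}{\le s-1}\dmin$.
\end{corollary}

For $m-r\ge4$, four subspaces thus correct patterns of weight $(r+5)\dmin/16$, which exceeds $\dmin/2$ when $r\ge4$. In $\RM(16,8)$, where $\dmin/2=128$, eight subspaces correct all subsets of every ball of radius three, and such a ball has $697$ points. The patterns of Corollary~\ref{cor:balls} can also be corrected, slice by slice, with the algebraic decoder of Saptharishi, Shpilka and Volk \cite{ssv}. What is new here is that the RPA decoder corrects them with a number of subspaces that depends only on $s$.

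\subsection{A Modified Aggregation Step}
The projections of $c$ along the vectors of a basis determine its projections along all vectors in their span. So $k$ decoded projections can supply $2^k$ votes. Related reuse of check sums appears in majority-logic decoding \cite{rudolph,bertram}, and majorities over the derivatives in a span are used in \cite{sberlo} to bound weight distributions.

Let the subspaces be $\B^i=\{0,u_i\}$ for $1\le i\le k$, and write a position as $z=(a,w)$ with $a\in\F_2^k$. \emph{Block aggregation} replaces step 3 of the decoder by the following. Set $g(0,w)=0$. For $a\neq0$, in lexicographic order, set
$$g(z)=g(z\oplus u_i)\oplus\hat y_{/\B^i}([z\oplus\B^i]),$$
where $i$ is the first coordinate with $a_i=1$. Then output
$$\hat y(a,w)=g(a,w)\oplus\operatorname*{maj}_{a'\in\F_2^k}\big(y(a',w)\oplus g(a',w)\big),$$
where a tie in the majority is resolved as $0$.

\begin{theorem}\label{thm:block}
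Let $\beta\le2^{\ell+r_0}-1$. With block aggregation, $k=\sigma+1$ subspaces per level and one iteration fully correct every $\beta$-sparse pattern. The complexity is $O(\beta n)$ for $r_0=0$ and $O(\beta n\log n)$ for $r_0=1$, with constants independent of $r$.

Conversely, suppose that a decoder corrects every $\beta$-sparse pattern, and that its correction $\hat c\oplus y$ depends only on the projections of $y$ along $h$ fixed one-dimensional subspaces. Then $h\ge\sigma+1$.
\end{theorem}

\begin{proof}
We have $k\le\ell+r_0+1$. As in Lemma~\ref{lem:clearing}, the projections of a $\beta$-sparse pattern are $\beta$-sparse, and the base decoder is correct. Consider a call with codeword $c$, and assume by induction that its recursive calls are correct. The definition of $g$ then telescopes to $g(a,w)=c(a,w)\oplus c(0,w)$. Hence $y(a',w)\oplus g(a',w)=c(0,w)$ at every error-free position of the block. The block holds at most $\beta<2^{k-1}$ errors, so the majority equals $c(0,w)$, and $\hat y=c$.

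To bound the complexity, we execute duplicate calls only once, as in \cite{lian,unique}. A call at depth $i$ is obtained by summing $y$ over a set $A$ of $i$ of the original coordinates. Its input and output depend only on $A$. Each step adds to $A$ one of the first $k$ coordinates not yet in $A$, so $A\subseteq\{1,\ldots,k+i-1\}$ by induction. The total input length of all distinct calls is therefore at most
$$\sum_{i\ge0}\binom{k+i-1}{i}\frac n{2^i}=2^kn\le4\beta n.$$
Computing the input of a call from that of one parent takes a constant number of operations per position, and so do block aggregation and the decoding of a repetition code. The FHT decoder costs an additional factor $O(\log n)$.

For the converse, suppose that $h\le\sigma$. Choose a $\sigma$-dimensional subspace $W$ containing all $h$ subspaces. Split $W$ into two sets $E$ and $E'$ of size $2^{\sigma-1}\le\beta$, and let $c=0$. The indicator of $W$ projects to zero along each of the $h$ subspaces, so the indicators of $E$ and $E'$ have the same projections. The decoder applies the same correction to both, and so it fails on one of them.
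\end{proof}

For $r_0=0$, Theorem~\ref{thm:block} has the same hypotheses as the main theorem of \cite{rk}, and it replaces the complexity $O((2\beta+1)^rn)$ by $O(\beta n)$. For constant $\beta$, this is linear in $n$ at every code rate. For large $\beta$, the saving is relative to RPA decoding only, since the recursive decoders of \cite{dumer} need $O(n\log n)$ operations.

\section{Conclusion}
We showed that, with iteration and the FHT base case, $\Theta(\log\beta)$ subspaces are necessary and sufficient for the RPA decoder to correct all $\beta$-sparse patterns with $\beta\le2^\ell$. Under the conditions of Theorem~\ref{thm:exact}, we found the exact trade-off between subspaces and iterations for full correction. We also identified structured patterns of weight well above $\dmin/2$ that a constant number of subspaces can correct. Finally, block aggregation attains the optimal number $\sigma+1$ of subspaces for all $\beta<2^{\ell+r_0}$.

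Two questions remain for the standard aggregation step. We have not determined the best constant in front of $\log\beta$ when $2\sigma>\ell+r_0+1$, and Theorem~\ref{thm:main} weakens as $\beta$ approaches $2^{\ell+r_0}$. We also do not know whether the bound of Theorem~\ref{thm:converse}(i) persists when only the final output has to be correct.

\begin{thebibliography}{99}

\bibitem{muller} D. E. Muller, ``Application of Boolean algebra to switching circuit design and to error detection,'' \emph{Trans. IRE Prof. Group Electron. Comput.}, vol. EC-3, no. 3, pp. 6--12, 1954.

\bibitem{reed} I. S. Reed, ``A class of multiple-error-correcting codes and the decoding scheme,'' \emph{Trans. IRE Prof. Group Inf. Theory}, vol. 4, no. 4, pp. 38--49, 1954.

\bibitem{kudekar} S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. \c{S}a\c{s}o\u{g}lu, and R. Urbanke, ``Reed-Muller codes achieve capacity on erasure channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 7, pp. 4298--4316, 2017.

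\bibitem{reeves} G. Reeves and H. D. Pfister, ``Reed-Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 70, no. 2, 2024.

\bibitem{abbesandon} E. Abbe and C. Sandon, ``A proof that Reed-Muller codes achieve Shannon capacity on symmetric channels,'' in \emph{Proc. IEEE FOCS}, 2023, pp. 177--193.

\bibitem{dumer} I. Dumer, ``Recursive decoding and its performance for low-rate Reed-Muller codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, no. 5, pp. 811--823, 2004.

\bibitem{beery} Y. Be'ery and J. Snyders, ``Optimal soft decision block decoders based on fast Hadamard transform,'' \emph{IEEE Trans. Inf. Theory}, vol. 32, no. 3, pp. 355--364, 1986.

\bibitem{survey} E. Abbe, A. Shpilka, and M. Ye, ``Reed-Muller codes: Theory and algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, no. 6, pp. 3251--3277, 2021.

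\bibitem{yeabbe} M. Ye and E. Abbe, ``Recursive projection-aggregation decoding of Reed-Muller codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, no. 8, pp. 4948--4965, 2020.

\bibitem{sparse} D. Fathollahi, N. Farsad, S. A. Hashemi, and M. Mondelli, ``Sparse multi-decoder recursive projection aggregation for Reed-Muller codes,'' in \emph{Proc. IEEE ISIT}, 2021, pp. 1082--1087.

\bibitem{li} J. Li, S. M. Abbas, T. Tonnellier, and W. J. Gross, ``Reduced complexity RPA decoder for Reed-Muller codes,'' in \emph{Proc. Int. Symp. Topics in Coding}, 2021, pp. 1--5.

\bibitem{rameshwar} V. A. Rameshwar and V. Lalitha, ``An analysis of RPA decoding of Reed-Muller codes over the BSC,'' arXiv:2412.08129, 2024.

\bibitem{fathollahi} D. Fathollahi, V. A. Rameshwar, and V. Lalitha, ``On the error probability of RPA decoding of Reed-Muller codes over BMS channels,'' arXiv:2601.09581, 2026.

\bibitem{zhang} B. Zhang, F. Chen, and Q. Huang, ``Coset error pattern in projection-aggregation decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 71, no. 8, pp. 5920--5934, 2025.

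\bibitem{rk} S. P. S. Rathore and N. Kashyap, ``RPA decoding with few subspace projections for correcting structured error patterns in RM codes,'' arXiv:2610.16240, 2026.

\bibitem{naor} J. Naor and M. Naor, ``Small-bias probability spaces: Efficient constructions and applications,'' \emph{SIAM J. Comput.}, vol. 22, no. 4, pp. 838--856, 1993.

\bibitem{sipser} M. Sipser and D. A. Spielman, ``Expander codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, no. 6, pp. 1710--1722, 1996.

\bibitem{mossel} E. Mossel, J. Neeman, and O. Tamuz, ``Majority dynamics and aggregation of information in social networks,'' \emph{Auton. Agents Multi-Agent Syst.}, vol. 28, pp. 408--429, 2014.

\bibitem{lidl} R. Lidl and H. Niederreiter, \emph{Finite Fields}, 2nd ed. Cambridge University Press, 1997.

\bibitem{alon} N. Alon and Y. Roichman, ``Random Cayley graphs and expanders,'' \emph{Random Struct. Algorithms}, vol. 5, no. 2, pp. 271--284, 1994.

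\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, pp. 13--30, 1963.

\bibitem{bollobas} B. Bollob\'as, C. Holmgren, P. Smith, and A. J. Uzzell, ``The time of bootstrap percolation for dense initial sets,'' arXiv:1205.3922, 2012.

\bibitem{hart} S. Hart, ``A note on the edges of the $n$-cube,'' \emph{Discrete Math.}, vol. 14, no. 2, pp. 157--163, 1976.

\bibitem{littlestone} N. Littlestone, ``Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm,'' \emph{Mach. Learn.}, vol. 2, pp. 285--318, 1988.

\bibitem{ssv} R. Saptharishi, A. Shpilka, and B. L. Volk, ``Efficiently decoding Reed-Muller codes from random errors,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 4, pp. 1954--1960, 2017.

\bibitem{rudolph} L. D. Rudolph and C. R. P. Hartmann, ``Decoding by sequential code reduction,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, no. 4, pp. 549--555, 1973.

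\bibitem{bertram} J. Bertram, P. Hauck, and M. Huber, ``An improved majority-logic decoder offering massively parallel decoding for real-time control in embedded systems,'' \emph{IEEE Trans. Commun.}, 2013, arXiv:1310.4349.

\bibitem{sberlo} O. Sberlo and A. Shpilka, ``On the performance of Reed-Muller codes with respect to random errors and erasures,'' in \emph{Proc. ACM-SIAM SODA}, 2020, arXiv:1811.12447.

\bibitem{lian} M. Lian, C. H\"ager, and H. D. Pfister, ``Decoding Reed-Muller codes using redundant code constraints,'' in \emph{Proc. IEEE ISIT}, 2020, pp. 42--47.

\bibitem{unique} M. Hashemipour-Nazari, R. Debets, K. Goossens, and A. Balatsoukas-Stimming, ``Recursive/iterative unique projection-aggregation of RM codes,'' arXiv:2210.16227, 2022.

\end{thebibliography}

\end{document}
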